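# ADMISSIBLE LINEAR ESTIMATES OF THE MEAN VECTOR WHEN THE COVARIANCE MATRIX IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $x_1,\dots,x_N$ be independent $p\times1$ normal vectors with mean $\mu$ and positive definite covariance matrix $\Sigma$, both completely unknown. Let $G$ be a real $p\times p$ matrix with characteristic roots $g_1,\dots,g_p$, counted with multiplicity. We ask when $G\bar x$ is admissible among all estimates $\delta$ of $\mu$. The loss is either the squared error $|\delta-\mu|^2$ or the invariant loss $(\delta-\mu)'\Sigma^{-1}(\delta-\mu)$.

For $\Sigma=I$, Cohen [3] found that the admissible matrices are the symmetric ones whose roots lie in $[0,1]$, no more than two being equal to one. He remarked that an unknown scalar factor in $\Sigma$ can be accommodated. When all of $\Sigma$ is unknown, the answer turns out to depend on the sample size. For the invariant loss we prove the following.

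(a) If $N=1$, then $G\bar x$ is admissible when $\sum|g_i-\frac12|^2<p/4$ and inadmissible when $\sum|g_i-\frac12|^2>p/4$. In the case of equality it is admissible if $G$ is diagonalizable. Thus negative roots, complex roots and roots exceeding one can all occur.

(b) If $N=2$, the roots must lie in $[0,1]$. This suffices when $G$ is diagonalizable, and some nondiagonalizable matrices are admissible too.

(c) If $N=3$, then $G\bar x$ is admissible if and only if $G$ is diagonalizable with roots in $[0,1]$.

(d) If $N\ge4$, it is admissible if and only if, in addition, at most two roots equal one.

For squared error, (b), (c) and (d) hold unchanged, and (b) also covers $N=1$. Under the invariant loss, then, the second observation forces the roots into $[0,1]$, the third excludes Jordan blocks, and the fourth brings in the Stein effect. For both losses the classification is complete when $N\ge3$, and it is complete for every $N$ when $G$ is diagonalizable. For $N\le2$ some nondiagonalizable matrices remain undecided.

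Earlier work falls into two groups. Rao [11] treated a general known covariance matrix, and LaMotte [10] and Klonecki and Zontek [9] let the covariance matrix range over a set. These papers compare linear estimates with one another. The need for roots in $[0,1]$ under squared error belongs to that theory, and we claim no novelty for it. The second group concerns improvements on $\bar x$ itself. See James and Stein [8], Gleser [5], and Chételat and Wells [2], who dominate $\bar x$ under the invariant loss whenever $\min(p,N-1)\ge3$. Our concern is with general $G$ and unrestricted competitors, for which we know of no earlier classification. The linear theory cannot supply one, since some of the estimates ruled out below are not improved by any function of $\bar x$ alone.

The inadmissibility proofs rest on an integration by parts of the kind used by Stein [13] and Haff [6]. It attaches to $G$ certain first order differential operators, the same for both losses. Jordan blocks are detected through the commutators of these operators, a device borrowed from Hörmander [7]. For $N\ge2$ admissibility is proved by the method of Blyth [1]. For $N=1$ and the invariant loss we follow a competitor along a linear differential equation in $\Sigma^{-1}$. Section 2 contains the theorems and proofs, and Section 3 some consequences and the open cases.

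**2. Main results.** An orthogonal transformation of the sample gives independent normal vectors $y=N^{1/2}\bar x$ and $z_1,\dots,z_n$, where $n=N-1$. All have covariance matrix $\Sigma$, with $Ey=\theta=N^{1/2}\mu$ and $Ez_j=0$. We estimate $\theta$ by $Gy$. The losses are convex, so randomized estimates may be ignored. Since residuals may be discarded, inadmissibility for one $n$ implies inadmissibility for every larger $n$.

Write
$$A=I-G,\qquad W=\Sigma^{-1},\qquad |x|_W^2=x'Wx,\qquad Z=(z_1,\dots,z_n),\qquad T=\operatorname{tr}Z'WZ,$$
so that $T$ is $\chi^2_{np}$. The error of $Gy$ is $e=(y-\theta)-Ay$. The letter $C$ denotes positive constants that do not depend on $(\theta,\Sigma)$. Diagonalizable means diagonalizable over the complex numbers.

THEOREM 2.1. *Let $N\ge3$. Under either loss, $Gy$ is admissible if and only if $G$ is diagonalizable, its roots lie in $[0,1]$, and, in case $N\ge4$, at most two of them equal one.*

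PROOF. We begin with two lemmas. The argument for the first is due to Shinozaki [12].

LEMMA 2.1. *Under either loss, admissibility of $Gy$ depends only on the real similarity class of $G$.*

PROOF. A linear change of coordinates preserves the model and the invariant loss, and it turns squared error into a loss $(\delta-\theta)'Q(\delta-\theta)$ with $Q$ fixed and positive definite. Suppose $Gy+h$ is better than $Gy$ for $Q=Q_1$. Choose $\kappa>0$ with $\kappa Q_1Q_2^{-1}Q_1\le Q_1$. For $Q=Q_2$, the risk of $Gy+\kappa Q_2^{-1}Q_1h$ minus that of $Gy$ is at most $\kappa E(2e'Q_1h+h'Q_1h)$. Hence admissibility does not depend on $Q$. ∎

Define the operators
$$V_j=z_j'\nabla_y-(Ay)'\nabla_{z_j},\qquad j=1,\dots,n .$$
Call a function of $(y,Z)$ *regular* if it is locally Lipschitz off a linear subspace of codimension at least two, and if it and its gradient are integrable against every polynomial times every normal density. A gradient of the order of the reciprocal distance to the subspace is permitted.

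LEMMA 2.2. *Let $c=(c_1,\dots,c_n)'$ be regular. Put $\Gamma=-\sum V_jc_j$ and $h=\sum\nabla_{z_j}c_j$, and suppose $E\Gamma>0$ for all $(\theta,\Sigma)$. Then, for small $\kappa>0$:*

(i) *if $E|c|^2T\le C\,E\Gamma$, then $Gy+\kappa Zc$ is better than $Gy$ under the invariant loss;*

(ii) *if $E|h|^2\le C\,E\Gamma$, then $Gy+\kappa h$ is better than $Gy$ under squared error.*

PROOF. Almost every line parallel to a coordinate axis misses the exceptional subspace, so we may integrate by parts. This gives
$$E\,c_jz_j'W(y-\theta)=E\,z_j'\nabla_yc_j,\qquad E\,c_jz_j'WAy=E\,(Ay)'\nabla_{z_j}c_j,\qquad E\,c_jz_j'We=E\,e'\nabla_{z_j}c_j .$$
Therefore $E\,e'WZc=E\,e'h=-E\Gamma$. Also $|Zc|_W^2\le|c|^2T$. In both cases the risk changes by at most $(-2\kappa+C\kappa^2)E\Gamma$. ∎

Two observations will help in applying the lemma. First, suppose $BA=A_0B$, where $B$ has full row rank. On functions of $(By,BZ)$ the $V_j$ act as the operators formed from $A_0$. We may therefore compute in these reduced variables, keeping the original $T$.

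Second, if $F\ge0$ and $F(y,sZ)\le s^mF(y,Z)$ for all $s\ge1$, then
$$E\,FT\le(np+m)\,EF. \tag{2.1}$$
To see this, condition on $y$ and $Z/T^{1/2}$, which are independent of $T$. Then $FT^{-m/2}$ is nonincreasing in $T$, and so it is nonpositively correlated with $T$ under the $\chi^2_{np+m}$ law.

The rest of the proof has four parts.

*Part 1. If a root $g$ lies outside $[0,1]$, then $Gy$ is inadmissible under squared error for $n\ge0$, and under the invariant loss for $n\ge1$.*

Choose a unit vector $\nu$, real if $g$ is real, with $\nu'G=g\nu'$. Put $u=\nu'y$.

For squared error, let $g_0$ be the point of $[0,1]$ nearest to $g$, and let $d=g-g_0$. Then $\operatorname{Re}\bar d(g-s)\ge|d|^2$ for $0\le s\le1$. With $h=-\operatorname{Re}(\bar d\bar u\nu)$ we get
$$E\,e'h=-\operatorname{Re}(\bar dg)\,E|u-Eu|^2-\operatorname{Re}(\bar d(g-1))\,|Eu|^2\le-|d|^2E|u|^2 .$$
Since $E|h|^2\le|d|^2E|u|^2$, the estimate $Gy+h$ is better than $Gy$.

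For the invariant loss take $n=1$, and write $V=V_1$, $v=\nu'z_1$ and $a=1-g$. Then $Vu=v$ and $Vv=-au$. We shall find a bounded regular $c$ with $E\Gamma$ bounded away from zero, so that Lemma 2.2(i) applies.

If $a>1$, let $c=uv/(au^2+v^2)$. The denominator is annihilated by $V$, so $\Gamma=(au^2-v^2)/(au^2+v^2)$. This increases with $u^2$, so its expectation is least when $Eu=0$. In that case $u$ and $v$ are independent and identically distributed, and $E\Gamma$ is a positive constant because $a>1$.

Otherwise $a\notin[0,\infty)$, and $a=b^2$ with $\operatorname{Im}b>0$. Put $w=bu$, $R=|w|^2+|v|^2$ and $\omega=\operatorname{Im}(\bar wv)$. From $Vw=bv$ and $Vv=-bw$ we obtain
$$V\omega=-R\operatorname{Im}b,\qquad VR=-4\omega\operatorname{Im}b .$$
Thus $c=\omega/R$ gives
$$\Gamma=(1-4c^2)\operatorname{Im}b\ \ge\ \Big(\frac{|w|^2-|v|^2}{|w|^2+|v|^2}\Big)^2\operatorname{Im}b .$$
Given $y$ and $z_1/T^{1/2}$, the variable $|v|^2$ is a multiple of $T$. The function $t\mapsto E[(t-T)/(t+T)]^2$ is continuous and positive on $(0,\infty)$ and tends to one at both ends. Hence $E\Gamma$ is bounded away from zero.

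*Part 2. If $G$ is not diagonalizable, then $Gy$ is inadmissible under both losses for $n\ge2$.*

Take $n=2$. By Part 1 we may assume that the roots lie in $[0,1]$. Two rows taken from a Jordan basis give a matrix $B$ for which $A_0$ is $2\times2$ and upper triangular, with a repeated root $a\in[0,1]$. Rescaling one row gives the off-diagonal entry any nonzero value we please. Throughout this part, $y$ and $z_j=(z_{1j},z_{2j})'$ denote the reduced variables.

*Case $a>0$.* Let $b=a^{1/2}$, and arrange that $A_0=M^2$, where
$$M=bI+M_0,\qquad M_0=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$
Put $w=My$, and let $\xi'$ and $\eta'$ be the rows of the $2\times3$ matrix $Y=(w,z_1,z_2)$. Define skew $3\times3$ matrices by
$$YJ_1=(z_1,-w,0),\qquad YJ_2=(z_2,0,-w),\qquad YJ_3=(0,z_2,-z_1).$$
They satisfy $[J_1,J_2]=J_3$, $[J_2,J_3]=J_1$ and $[J_3,J_1]=J_2$.

Let $\partial(K,J)$ denote differentiation along the vector field $Y\mapsto KYJ$. Then $V_j=\partial(M,J_j)$. For commuting $K$ and $\tilde K$,
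$$[\partial(K,J),\partial(\tilde K,\tilde J)]=\partial(K\tilde K,[J,\tilde J]).$$
So the Lie algebra generated by $V_1$ and $V_2$ contains $\partial(M^2,J_3)$, $\partial(M^3,J_1)$ and $\partial(M^3,J_2)$. Put $S_l=\partial(M_0,J_l)$. Since $M^3-b^2M=2b^2M_0$, the algebra contains $S_1$ and $S_2$. It also contains $[S_1,V_2]=bS_3$. Consequently
$$S_l=V_1P_{l1}+V_2P_{l2},\qquad l=1,2,3,$$
where the $P_{lj}$ are noncommutative polynomials in $V_1,V_2$ with constant coefficients.

Let $R=|\xi|^2+|\eta|^2$, $f_l=-\eta'J_l\xi/R$ and $c_j=\sum_lP_{lj}f_l$. We have $S_l\xi'=\eta'J_l$ and $S_l\eta=0$, and
$$\sum_l|J_l'\eta|^2=2|\eta|^2,\qquad\sum_l(\eta'J_l\xi)^2=|\xi|^2|\eta|^2-(\xi'\eta)^2 .$$
It follows that
$$\Gamma=-\sum_lS_lf_l=\frac{2\{|\eta|^4+(\xi'\eta)^2\}}{R^2}. \tag{2.2}$$

The function $c$ is homogeneous of degree zero and smooth for $Y\ne0$. It vanishes where $\eta=0$, because the $f_l$ do and the $V_j$ are tangent to that subspace. Hence $|c|\le C|\eta|R^{-1/2}$ and $|\nabla c|\le CR^{-1/2}$.

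We use $c$ for the invariant loss and $|\eta|^2c$ for squared error. Since $V_j|\eta|^2=0$, the second choice replaces $\Gamma$ by $|\eta|^2\Gamma$, and its gradient is at most $C|\eta|^2R^{-1/2}$. By Lemma 2.2 it is enough to prove, with $r^2=ER$ and $s^2=E|\eta|^2$, that
$$E(|\eta|^2T/R)\le Cs^2/r^2,\qquad E(|\eta|^4/R)\le Cs^4/r^2, \tag{2.3}$$
$$E\Gamma\ge s^2/(Cr^2),\qquad E|\eta|^2\Gamma\ge s^4/(Cr^2). \tag{2.4}$$

Now $R$ is comparable to $\sum_{i=1}^2(y_i^2+z_{i1}^2+z_{i2}^2)$. One of these two summands has expectation at least $r^2/C$, and it is a multiple of a noncentral $\chi^2_3(\lambda)$. As $5/4<3/2$, we have $E\{\chi_3^2(\lambda)\}^{-5/4}\le C(3+\lambda)^{-5/4}$. Thus $ER^{-5/4}\le Cr^{-5/2}$. Hölder's inequality and the equivalence of normal moments now give (2.3). It is here that three observations are needed.

For (2.4), let $\sigma_i^2$ be the variance of $y_i$, so that $\sigma_1\le r$ and $\sigma_2\le s$. Because $M$ is nonsingular and $w_2=by_2$, we have $E|w|^2\ge r^2/C$ and $Ew_2^2\ge s^2/C$. A normal variable with second moment $m^2$ falls in $[-\epsilon m,\epsilon m]$ with probability at most $C\epsilon$. So, for a suitable constant $C_1$, the event
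$$|w_2|\ge s/C_1,\qquad r/C_1\le|w|\le C_1r$$
has probability at least $\frac12$. The event that $|z_{ij}|\le\epsilon\sigma_i$ for all $i,j$ is independent of it, and its probability has a positive lower bound depending only on $\epsilon$. Fix $\epsilon$ small. On the intersection of the two events, $R\le Cr^2$, $|\eta|\ge s/C_1$, and
$$|\eta|^4+(\xi'\eta)^2\ge w_2^4+\tfrac12w_1^2w_2^2-4\epsilon^4\sigma_1^2\sigma_2^2\ge r^2s^2/C .$$
With (2.2), this proves (2.4).

*Case $a=0$.* Take $A_0=M_0$. Write $u=y_2$, and now let $\xi'$ and $\eta'$ be the rows of $(z_1,z_2)$. On functions not involving $y_1$,
$$V_j=\eta_j\,\partial/\partial u-u\,\partial/\partial\xi_j .$$
These operators annihilate $q=|\eta|^2$, $\psi=u^2+2\xi'\eta$ and $\lambda=(q^2+\psi^2)^{1/2}$. Let $D=\xi_1\eta_2-\xi_2\eta_1$ and $\eta^\perp=(-\eta_2,\eta_1)'$. Then $V_ju=\eta_j$ and $V_jD=u\eta_j^\perp$. Hence, on functions of $(u,D,\lambda)$,
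$$\sum V_j^2=q\,(\partial_u^2+u^2\partial_D^2).$$

Put $R=(u^2+\lambda)^2+4D^2$, a variant of the gauge used by Folland [4]. Then $\sum(V_jR)^2=16qu^2R$ and $\sum V_j^2R=q(20u^2+4\lambda)$. The choice $c_j=-V_j\log R$ gives
$$c=-\frac{4u\{(u^2+\lambda)\eta+2D\eta^\perp\}}{R},\qquad\Gamma=\frac{4q(u^2+\lambda)}{R},\qquad|c|^2=\frac{16qu^2}{R}\le4\Gamma .$$

Each of $u^2$, $q$ and $|\xi||\eta|$ is at most $R^{1/2}$; for the last, use $|\xi|^2|\eta|^2=(\xi'\eta)^2+D^2$. So the gradients in $Z$ of $q$, $\psi$, $\lambda$ and $D$ are at most $CR^{1/2}/|\eta|$. It follows that $|\nabla_Zc|\le C|u|R^{-1/2}$. Likewise $|\partial_uc|\le C|\eta|R^{-1/2}$. Thus $c$ is bounded, its gradient is at most $C/|\eta|$, and it is regular.

The derivative of $\lambda(y,sZ)$ at $s=1$ is at most $2(u^2+\lambda)$ in absolute value. Therefore $\Gamma$ satisfies the hypothesis of (2.1) with $m=8$, and Lemma 2.2(i) applies to $c$. For squared error use $qc$. This replaces $\Gamma$ by $q\Gamma$, and
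$$|\nabla_Z(qc)|^2\le Cq^2u^2/R\le Cq\Gamma .$$
So Lemma 2.2(ii) applies.

*Part 3. If $G$ is diagonalizable with at least three unit roots, then $Gy$ is inadmissible under both losses for $n\ge3$.*

We use an estimate of James–Stein type. Take $n=3$, and choose $B$ of rank three with $BA=0$. Let $U=BZ$, $t=U^{-1}By$ and $\lambda=(1+\|U^{-1}\|^2)^{-1}$, where the norm is the Frobenius norm. Then $V_jU=0$ and $V_jt_l=\delta_{jl}$. For $c=-\lambda t/(1+|t|^2)$ we find
$$\Gamma=\frac{\lambda(3+|t|^2)}{(1+|t|^2)^2}\ge F,\qquad\text{where }F=\frac{\lambda}{1+|t|^2}.$$
From $d(U^{-1})=-U^{-1}(dU)U^{-1}$ and $\lambda\|U^{-1}\|^2\le1$ we obtain
$$|c|^2\le F,\qquad|\nabla_Zc|^2\le CF,\qquad|\nabla_yc|\le C .$$
Extended by zero to singular $U$, the function $c$ is Lipschitz. Since $F$ satisfies the hypothesis of (2.1) with $m=4$, both parts of Lemma 2.2 apply.

*Part 4. Let $G$ be diagonalizable with roots in $[0,1]$, exactly $k$ of them equal to one. If $k\le2$ or $n\le2$, then $Gy$ is admissible under both losses.*

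By Lemma 2.1 take $G=\operatorname{diag}(I_k,G_2)$ with $G_2$ diagonal. If $k\ge3$ it is enough to treat $n=2$. Let $d=\min(k,2)$, and let $\Pi$ be a $d$-dimensional subspace of the first $k$ coordinates. Let $P_0$, $P_1$ and $P_2$ be the orthogonal projections on $\Pi$, on its complement within those coordinates, and on the last $p-k$ coordinates.

On $\Pi$ define $f_m(x)=\min\{1,(1-\log|x|/\log m)_+\}$. Because $d\le2$, we have $\int|\nabla f_m|^2\to0$ as $m\to\infty$. Fix $\Sigma=P_0+\tau P_1+P_2$ with $0<\tau\le1$. Use the finite product prior under which $P_0\theta$ has density $f_m^2$, $P_1\theta$ is standard normal, and $P_2\theta$ is centered normal with covariance matrix $G_2(I-G_2)^{-1}$. (Factors of dimension zero are omitted.) For both losses the Bayes estimate is
$$\delta_\Pi=Gy+\nabla\log(f_m^2*\varphi)(P_0y)-\frac{\tau}{1+\tau}P_1y,$$
where $\varphi$ is the standard normal density on $\Pi$.

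Let $\mathcal M_\Pi$ be the marginal measure of $(y,Z)$. The excess Bayes risk of any estimate is its squared $L^2(\mathcal M_\Pi)$ distance from $\delta_\Pi$, measured in the norm of the loss. By the Schwarz inequality, the excess for $Gy$ is at most
$$\Delta_m=4\int|\nabla f_m|^2+(k-d)\,\tau\int f_m^2 .$$
Choose $\tau=\tau_m$ so that $\Delta_m\to0$. Suppose $Gy+h$ is at least as good as $Gy$. Since $W\ge I$, the triangle inequality gives
$$\int|h|^2\,d\mathcal M_\Pi\le4\Delta_m . \tag{2.5}$$

Average (2.5) over uniformly distributed $\Pi$. We claim that the averaged density is bounded below by an almost everywhere positive function that does not depend on $m$. The factor belonging to $y$ has such a bound, uniformly in $\Pi$, because $f_m=1$ on the unit ball and $1\le1+\tau\le2$. If $k\le2$ then $\Sigma=I$, and the claim follows.

If $k\ge3$, let $P_Z$ be the projection on the plane spanned by the first $k$ coordinates of $z_1$ and $z_2$. The planes form a manifold of dimension $2(k-2)$, so the event $\|P_0-P_Z\|\le\tau^{1/2}$ has probability at least $\tau^{k-2}/C$. On that event $|P_1z_j|^2\le\tau|z_j|^2$, and the density of $Z$ is at least
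$$C^{-1}\tau^{-(k-2)}\exp(-|z_1|^2-|z_2|^2).$$
The powers of $\tau$ cancel, which proves the claim. Letting $m\to\infty$ shows that $h=0$ almost everywhere.

The four parts together prove Theorem 2.1. ∎

The next theorem shows, among other things, that Part 2 cannot be carried out with fewer observations.

THEOREM 2.2. *Let $N=2$ with either loss, or let $N=1$ with squared error. If $Gy$ is admissible, then the roots of $G$ lie in $[0,1]$. The converse holds for diagonalizable $G$. Diagonalizability is not necessary, since for $p=2$ and $0<g<1$ the matrix*
$$G=\begin{pmatrix}g&1\\0&g\end{pmatrix} \tag{2.6}$$
*gives an admissible estimate.*

PROOF. The first two assertions are contained in Parts 1 and 4. For the last it suffices to take $n=1$. Denote the components of the residual by $v_1,v_2$, and put $a=1-g$ and $\ell=y_1-y_2/a$. Let $\Sigma=\operatorname{diag}(\sigma^2,1)$, and define the symmetric matrix $K$ by
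$$y'Ky=a\ell^2/\sigma^2+ay_2^2 .$$
As $\sigma\to\infty$, $\Sigma^{1/2}K\Sigma^{1/2}\to aI$. So $K^{-1}-\Sigma$ is positive definite for large $\sigma$. Give $\theta$ the centered normal prior with this covariance matrix. The Bayes estimate is
$$(I-\Sigma K)y=Gy+(0,\ \ell/\sigma^2)',$$
and the marginal density of the data is proportional to
$$m_\sigma=\exp\{-(a\ell^2+v_1^2)/(2\sigma^2)-(ay_2^2+v_2^2)/2\}.$$
This increases with $\sigma$ to a limit $m_\infty$.

Suppose $Gy+h$ is at least as good as $Gy$. Comparison of Bayes risks gives
$$\int(\gamma h_1^2+h_2^2)\,m_\sigma\le2\int h_2\,\ell\sigma^{-2}\,m_\sigma, \tag{2.7}$$
where $\gamma$ is $1$ or $\sigma^{-2}$ according to the loss. The integral $\int\ell^2\sigma^{-4}m_\sigma$ does not depend on $\sigma$. Hence $\int h_2^2m_\sigma$ is bounded, and $\int h_2^2m_\infty<\infty$.

Now split the right side of (2.7). The region $\ell^2+v_1^2\le L$ contributes $O(\sigma^{-2})$ for each fixed $L$. The remainder is at most
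$$C\Big(\int_{\ell^2+v_1^2>L}h_2^2\,m_\infty\Big)^{1/2},$$
which is small for large $L$. So the right side tends to zero, and $h_2=0$ almost everywhere. Then (2.7) gives $h_1=0$ almost everywhere. ∎

There remains a single observation under the invariant loss. Here no condition is placed on the individual roots.

THEOREM 2.3. *Let $N=1$, let the loss be invariant, and put $\rho=\sum|g_i-\frac12|^2$. If $\rho>p/4$, then $Gy$ is inadmissible. If $\rho<p/4$, or if $\rho=p/4$ and $G$ is diagonalizable, then $Gy$ is admissible.*

PROOF. Let $\alpha=\sum|1-g_i|^2$, so that $\rho-p/4=\alpha-\operatorname{tr}A$. The risk of $(I-sA)y$ is
$$s^2|A\theta|_W^2+p-2s\operatorname{tr}A+s^2\|W^{1/2}AW^{-1/2}\|^2,$$
with the Frobenius norm. By Schur's inequality this squared norm is at least $\alpha$. Passing from $s=1$ to $s\in(0,1)$ therefore changes the risk by at most $(1-s)\{2\operatorname{tr}A-(1+s)\alpha\}$. If $\rho>p/4$, this is negative for $s$ near one.

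For the other direction, let $\delta$ be at least as good as $Gy$. It has finite risk and so is locally integrable. Take $\Sigma=\epsilon W_0^{-1}$, multiply the risk inequality by $\epsilon$, and let $\epsilon\to0$. At every Lebesgue point $\theta$ of $\delta$, Fatou's lemma yields
$$|\delta(\theta)-\theta|_{W_0}\le|A\theta|_{W_0}\qquad\text{for all positive definite }W_0 .$$
This forces $\delta(\theta)-\theta$ to be a multiple of $A\theta$, with a factor of modulus at most one. Thus, almost everywhere,
$$\delta(y)=Gy+t(y)Ay,\qquad0\le t\le2 .$$
If $A=0$ we are done. Otherwise we must show that $t=0$ almost everywhere.

Put $H=2G-I$, so that $4y'A'WGy=|y|_W^2-|Hy|_W^2$. At $\theta=0$ the risk inequality says that, for every positive definite $W$,
$$\int\{\tfrac12t\,(|y|_W^2-|Hy|_W^2)+t^2|Ay|_W^2\}\,e^{-y'Wy/2}\,dy\le0. \tag{2.8}$$
Let $W_\tau$ be a positive definite solution of $dW/d\tau=H'WH-W$, and set
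$$\Phi(\tau)=\int t(y)\,e^{-y'W_\tau y/2}\,dy .$$
Then (2.8) becomes
$$\Phi'(\tau)\le-\int t^2\,|Ay|_{W_\tau}^2\,e^{-y'W_\tau y/2}\,dy\le0. \tag{2.9}$$
For $\tau\ge0$, the solution starting from any positive definite $W_0$ is the positive definite matrix
$$W_\tau=e^{-\tau}\sum_{j\ge0}\frac{\tau^j}{j!}(H')^jW_0H^j. \tag{2.10}$$

Suppose $\rho<p/4$. The squared moduli of the roots of $H$ add up to $4\rho<p$. Use Lemma 2.1 to put $H$ in real Jordan form with small nilpotent part. Then $H$ has diagonal blocks of orders $d_l$ whose squared operator norms $\beta_l$ satisfy $\sum d_l\beta_l<p$. Given $\tau_1>0$, let $W_0$ have blocks $e^{\tau_1(1-\beta_l)}I$. By (2.10), $W_{\tau_1}\le I$. Hence
$$\int t\,e^{-|y|^2/2}dy\le\Phi(\tau_1)\le\Phi(0)\le2(2\pi)^{p/2}\exp\Big\{-\tfrac12\tau_1\big(p-\textstyle\sum d_l\beta_l\big)\Big\}.$$
Letting $\tau_1\to\infty$ gives $t=0$ almost everywhere.

Suppose finally that $\rho=p/4$ and $G$ is diagonalizable. Each block of $H$ may now be taken to be $\beta_l^{1/2}$ times an orthogonal matrix, with $\sum d_l\beta_l=p$. The matrix $W_\tau$ with blocks $e^{\tau(\beta_l-1)}I$ is a solution for all real $\tau$. It has determinant one and commutes with $A$. Let $\zeta$ be a standard normal vector, and put $t_\tau=t(W_\tau^{-1/2}\zeta)$. Then (2.9) reads
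$$\frac{d}{d\tau}Et_\tau\le-E\,t_\tau^2|A\zeta|^2 .$$
If $Et_0=\gamma>0$, then $Et_\tau\ge\gamma$ for all $\tau\le0$. Choose $\epsilon>0$ with $P(|A\zeta|<\epsilon)\le\gamma/4$. Since $t\le2$, it follows that $E\,t_\tau^2|A\zeta|^2\ge\epsilon^2\gamma^2/4$ for all $\tau\le0$. Thus $Et_\tau\to\infty$ as $\tau\to-\infty$, which contradicts $t\le2$. Hence $t=0$ almost everywhere. ∎

**3. Concluding remarks and generalizations.**

1. By the proof of Lemma 2.1, the results for squared error hold for every loss $(\delta-\mu)'Q(\delta-\mu)$ with $Q$ fixed and positive definite. They also cover estimates $\sum G_ix_i$. Unless the $G_i$ are all equal, such an estimate has the form $Gy+\sum K_jz_j$ with some $K_j\ne0$, and $Gy$ is better.

2. A matrix $G$ is diagonalizable with real roots exactly when $G\Sigma$ is symmetric for some positive definite $\Sigma$. For $N\ge4$, Theorem 2.1 and [3] therefore show that $G\bar x$ is admissible with $\Sigma$ unknown if and only if it is admissible for at least one known $\Sigma$. For each of $N=1,2,3$ this statement is false.

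3. Two familiar asymmetric smoothers of the components of $\bar x$ fare differently. The running means $\delta_i=(\bar x_1+\dots+\bar x_i)/i$ have the distinct roots $1,\frac12,\dots,1/p$, and are admissible for every $N$. Exponential smoothing is given by $\delta_i=g\bar x_i+(1-g)\delta_{i-1}$, with $\delta_0=0$ and $0<g<1$. For $p\ge2$ its matrix is not diagonalizable, so it is inadmissible when $N\ge3$. For $p=2$ it is admissible when $N\le2$.

4. In [3] every asymmetric matrix is improved by another matrix. Nothing of the kind is possible here, because a competitor that depends only on $\bar x$ is already available when $N=1$. No such competitor improves on (2.6) under either loss. Under the invariant loss none improves on a matrix with $\rho<p/4$, such as $\operatorname{diag}(-\frac15,\frac12)$. The improvements must use the residuals.

5. Two cases are not settled, and both concern nondiagonalizable matrices. One is that of roots in $[0,1]$ in the setting of Theorem 2.2, where we have treated only matrices similar to (2.6). The other is the boundary $\rho=p/4$ in Theorem 2.3.
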